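\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{Functional Data Classification From Few Points per Curve:\\ Consistency and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional classifiers are often analyzed as if the training curves were known exactly. In practice a curve may be measured with noise at a few points, whose number and location change from one curve to the next. In this paper, we determine what can be learned from $N$ such curves without a parametric model for their distribution or for the noise. We show that the Bayes error of the complete curves can be reached for every distribution if and only if the numbers of points are unbounded. We then give the minimax rate, up to constant factors, for every list of numbers of points, for curves of any smoothness $s\neq1$ and for regression functions of any smoothness. It is attained by a least squares Support Vector Machine (SVM) that estimates polynomial features of the curves without bias. The rate for complete curves requires of order $(\log N)^{2s+1}$ points per curve. Yet when $s<1$, a Poisson number of points with any fixed mean loses only a power of $\log\log N$.

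\medskip
\noindent\emph{Key words:} Functional Data Analysis, Support Vector Machine, Sparse sampling, Consistency, Minimax rates
\end{abstract}

\section{Introduction}

A patient who is followed for several years produces a curve that nobody sees. The record contains a few noisy measurements, taken at dates that differ between patients. Functional Data Analysis (FDA, see \cite{RS}) treats the underlying curve as the observation. When each curve has a label, the natural goal is to learn how the label depends on the curve.

For perfectly known curves this problem is well understood. Biau, Bunea and Wegkamp \cite{BBW} obtained a consistent classifier by combining a projection with a nearest neighbor rule, and Rossi and Villa \cite{RV} did the same with Support Vector Machines (SVMs). Meister \cite{Meister} found the optimal rates, which are logarithmic. Rossi and Villa also discuss badly sampled curves \cite[section 4.3]{RV}, and suggest reconstructing each of them before learning. Their theorem does not cover this step. It is a real difficulty, since a few noisy values do not determine a curve.

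In the present paper, we show that the classifier can be learned far more accurately than the individual curves, and we find exactly how accurately. Suppose that the $i$-th training curve is measured at $m_i$ random points. Our first result is that universally consistent learning is possible if and only if $\sup_i m_i=\infty$. The average number of points may be as small as one wishes. Our main result gives matching upper and lower bounds on the minimax error for every list $(m_1,\ldots,m_N)$, both for unknown noise and for Gaussian noise. The upper bound is obtained with a functional kernel in the sense of \cite{RV}, that is, a kernel applied to projections of the curves.

The paper has the following plan. Section \ref{data} describes sampled functional data and earlier work. Section \ref{svm} explains how an SVM can be trained on such data, and section \ref{kernels} constructs the kernel. Section \ref{results} states the two theorems, which section \ref{applications} applies to two sampling schemes. The proofs are in Appendix \ref{proofs}.

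\section{Sampled Functional Data}\label{data}

\subsection{The observations}\label{model}

Let $\X=L^2([0,1])$, with inner product $\langle.,.\rangle$ and norm $\|.\|$. The pair $(X,Y)$ takes values in $\X\times\{-1,1\}$. We denote by $\mu$ the law of $X$ and set $\eta(x)=\E(Y\mid X=x)$.

A \emph{measurement} of $X$ is a pair $(T,Z)$, where $T$ is uniform on $[0,1]$ and independent of $X$, and
\begin{equation}\label{noise}
\E(Z\mid T,X)=X(T),\qquad \mathrm{Var}(Z\mid T,X)\le1 .
\end{equation}
We call the law of $Z$ given $(T,X)$ the \emph{noise}. Unless stated otherwise it is unknown and subject only to \eqref{noise}. Two examples are \emph{Gaussian noise}, where $Z-X(T)$ is standard normal, and \emph{binary noise}, where $Z\in\{-1,1\}$. Given $X$, the measurements of a curve are i.i.d.\ and independent of $Y$.

The learning set consists of $N$ independent examples. The $i$-th contains the label $Y_i$ and $m_i\ge0$ measurements of $X_i$. The numbers $m_i$ are deterministic. Random numbers independent of the data are handled by conditioning.

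\subsection{Learning methods for sampled functions}

One way to deal with few measurements is to assume a model, as in \cite{JH,YMW}. Sharp transitions between sparse and dense sampling are known for the mean function \cite{CY} and for the functional linear model \cite{YY}. For classification, transitions have been obtained for Gaussian populations \cite{WSCL} and, on a common grid, in a model whose rates are polynomial \cite{Transf}. Another way is to reconstruct the curves. Rossi and Villa-Vialaneix \cite{RV2} prove that this is consistent when all curves are observed without noise on a grid that becomes dense. We know of no earlier necessary and sufficient condition, or minimax rate, for arbitrary curve distributions in the setting of section \ref{model}.

Our tools come from two other lines of work. The first concerns a population of coins, each tossed $m$ times. The law of their biases can be estimated in Wasserstein distance at the rate $1/m$ when $m\lesssim\log N$ \cite{TKV}, and at the rate $(m\log N)^{-1/2}$ for larger $m$ up to a power of $N$ \cite{VKVK}. Those papers, like \cite{LRSS,WY}, pair polynomial approximation with moment matching, and we follow the same principle. Here, however, the dimension is infinite, and the degree of the polynomials must be shared among all the scales of the curve. The second line is learning with noisy inputs. Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{CSS} estimate kernel features without bias from a random number of noisy copies of an input. Loh and Wainwright \cite{LW} minimize a corrected, possibly non convex, least squares criterion over a ball.

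\section{Support Vector Machines for sampled functions}\label{svm}

\subsection{Least squares SVM}

Let $\Phi\in\R^M$ be a vector of features of $X$. The least squares SVM \cite{SV} looks for a vector $w$ of moderate norm that makes
\[
\mathcal R(w)=\E(Y-w^\top\Phi)^2-1=w^\top Gw-2w^\top v
\]
small, where $G=\E(\Phi\Phi^\top)$ and $v=\E(Y\Phi)$. It is not necessary to observe $\Phi$. Suppose that each of $n$ examples provides unbiased estimates of $\Phi\Phi^\top$ and of $Y\Phi$, and let $\widehat G$ and $\widehat v$ be their averages. We solve
\[
(P)\qquad \min_w\ w^\top\widehat Gw-2w^\top\widehat v,\quad\text{subject to } |w|\le n^{1/8}.
\]
The matrix $\widehat G$ may be indefinite. Still, $(P)$ minimizes a quadratic function on a Euclidean ball, so it reduces to an eigendecomposition and a search in one variable.

\subsection{The case of polynomial features}

Write a polynomial of degree at most $m$ on a Euclidean space as $p(u)=\sum_rF_r(u,\ldots,u)$, where $F_r$ is a symmetric $r$-linear form. Its \emph{polar form} is
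\begin{equation}\label{polar}
p^{[m]}(\xi_1,\ldots,\xi_m)=\sum_{r=0}^m\binom mr^{-1}\sum_{l_1<\cdots<l_r}F_r(\xi_{l_1},\ldots,\xi_{l_r}).
\end{equation}
This is the only symmetric function, affine in each argument, that equals $p(u)$ at $(u,\ldots,u)$. If the $\xi_l$ are independent with mean $u$, it is a $U$-statistic \cite{Hoeffding} with mean $p(u)$.

Let $V\subset\X$ have a finite orthonormal basis $(\Psi_i)$. By \eqref{noise}, the vector
\begin{equation}\label{xi}
\xi=Z\sum_i\Psi_i(T)\Psi_i
\end{equation}
has as conditional mean the projection of $X$ on $V$. Hence $m$ measurements give an unbiased estimate of any polynomial of degree at most $m$ in this projection, whatever the noise and however large the dimension of $V$.

\section{Kernels for sampled functions}\label{kernels}

\subsection{Projections}

Fix $s>0$ and $\beta>0$, and put $q=\lfloor s\rfloor+1$ and $b=\lceil\beta\rceil-1$. From now on, $c$ and $C$ are positive constants that depend only on $s$ and $\beta$ and may change from line to line.

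Let $\Sigma_s$ be the set of continuous $x:[0,1]\to[-1,1]$ that are, on every interval $I\subset[0,1]$, uniformly within $|I|^s$ of a polynomial of degree less than $q$. This is a ball of the H\"older--Zygmund space of order $s$. We say that $g:\X\to\R$ is \emph{$\beta$-smooth} if its Fr\'echet derivatives of orders $0,\ldots,b$ have operator norm at most $1$ and
\[
\|D^bg(x)-D^bg(y)\|\le\|x-y\|^{\beta-b}\qquad(x,y\in\X).
\]
We denote by $\mathcal P(s,\beta)$ the set of laws of $(X,Y)$ for which $X\in\Sigma_s$ almost surely and $\eta$ has a $\beta$-smooth version. Nothing else is assumed about $\mu$.

Let $V_j$ be the space of functions that are polynomials of degree less than $q$ on each dyadic interval of length $2^{-j}$, and let $P_j$ be the projection on $V_j$. Set $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$, so that $D_j=\dim W_j\le q2^j$. We write $x_j$ for the component of $x$ in $W_j$. For $x\in\Sigma_s$,
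\begin{equation}\label{decay}
\|x-P_jx\|\le2^{-js},\qquad\|x_j\|\le2^s2^{-js}.
\end{equation}

\subsection{One polynomial kernel per scale}

The kernel depends on a list $a=(J,k_0,\ldots,k_J)$, made of a level $J\ge0$ and of integer degrees $k_j\ge1$. Let $r_j=R2^{-js}$, where the constant $R\ge8$ is fixed below, and let
\[
B=\{u\in V_J:\ \|u_j\|\le r_j\text{ for }0\le j\le J\}.
\]
Let $\omega_j$ be the projection on $W_j$ of the uniform law on the sphere of radius $r_j$ in $W_j\oplus\R$. Let $K_j$ be the reproducing kernel of the polynomials of degree at most $k_j$ in $L^2(\omega_j)$. With $J'=\lceil\beta\rceil J$, we use the kernel
\[
Q\big((u,x),(u',x')\big)=\big(1+\langle P_{J'}x,P_{J'}x'\rangle\big)^b\prod_{j=0}^JK_j(u_j,u'_j).
\]
Here $u\in V_J$ is a coarse version of the curve $x$. The product localizes in the space of curves, and the first factor fits a local Taylor polynomial.

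A feature map $\phi(u,x)$ for $Q$ has coordinates $e_0(u_0)\cdots e_J(u_J)h(x)$. Each $e_j$ runs through an orthonormal polynomial basis for $K_j$. The factor $h$ runs through the monomials of degree at most $b$ in the coordinates $\langle x,\Psi_i\rangle$ of $P_{J'}x$, each multiplied by a constant between $1$ and $\sqrt{b!}$.

\subsection{The kernel in practice}\label{practice}

We apply $(P)$ to $\Phi=\phi(\widetilde X,X)$, for a coarse curve $\widetilde X$ defined below, using $m$ measurements per curve. Every entry of $\Phi$ or of $\Phi\Phi^\top$ is a product $p(\widetilde X)h(X)$. The polynomial $p$ has degree at most $2k_j$ in $u_j$, and $h$ is a bounded multiple of a monomial of degree at most $2b$. We reserve the last $2b$ measurements for $h$, and replace each factor $\langle X,\Psi_i\rangle$ by $Z_l\Psi_i(T_l)$ with a different $l$. We multiply the result by an estimate $\widehat p$ computed from the other measurements. There are two versions.

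\paragraph{Version A (any noise).} Take $\widetilde X=P_JX$ and $\widehat p=p^{[m-2b]}(\xi_1,\ldots,\xi_{m-2b})$, where the $\xi_l$ are given by \eqref{xi} with $V=V_J$.

\paragraph{Version B (Gaussian noise).} This version allows degrees larger than $m$. Let $m_0=q2^J$. Let $\Omega$ be the event that each interval $[(l-1)/m_0,(l-1/2)/m_0)$, $1\le l\le m_0$, contains one of $T_1,\ldots,T_{m_0}$. Then
\[
\PP(\Omega)=m_0!\,(2m_0)^{-m_0}\ge(2e)^{-m_0}.
\]
On $\Omega$, let $I_Tz\in V_J$ interpolate the values $z\in\R^{m_0}$ at these points. Each dyadic interval of length $2^{-J}$ contains $q$ nodes, at mutual distances at least $2^{-J}/(2q)$. Its Lagrange polynomials are thus bounded by $(2q)^q$. Writing $\tilde x=I_T(x(T_l))_l$, we get
\begin{equation}\label{interp}
\|I_Tz\|^2\le C2^{-J}|z|^2,\qquad\|\tilde x-x\|_\infty\le C2^{-Js}\quad(x\in\Sigma_s).
\end{equation}
We take $\widetilde X=I_T(X(T_l))_l$, with the points drawn conditionally on $\Omega$, and
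\[
\widehat p=\frac{\mathbb I_\Omega}{\PP(\Omega)}\,\E'\,p\big(I_T(Z+\mathrm iZ')\big).
\]
Here $Z=(Z_l)_{l\le m_0}$, and $\E'$ averages over an independent standard normal vector $Z'$. A polynomial keeps its value on average when a circular complex Gaussian vector is added to its argument. Hence $\E(\widehat p\mid X)=\E(p(\widetilde X)\mid X)$. This device goes back to \cite{Stefanski}.

\medskip
By \eqref{decay} and \eqref{interp}, we can fix $R$, depending only on $s$, so that in both versions
\begin{equation}\label{inside}
\widetilde X\in\tfrac12B,\qquad\|\widetilde X-X\|\le C2^{-Js}.
\end{equation}
If $\widehat w$ solves $(P)$, the estimate of $\eta(x)$ is $\eta_N(x)=\widehat w^\top\phi(\tilde x,x)$. In version B this is averaged over new points drawn conditionally on $\Omega$. The classifier is $\sign\eta_N$, with $\sign0=1$.

\section{Consistency and optimal rates}\label{results}

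\subsection{Introduction}

As in \cite{RV}, the error of a classifier $f:\X\to\{-1,1\}$ is $Lf=\PP(f(X)\ne Y)$, and $L^*=\inf_fLf$ is the Bayes error. Thus the classifier is trained on measurements and judged on a complete curve, as is usual in regression with errors in variables \cite{FT}. We recall that
\begin{equation}\label{excess}
Lf-L^*=\E\big(|\eta(X)|\,\mathbb I_{\{f(X)\ne\sign\eta(X)\}}\big).
\end{equation}
In particular, $L(\sign g)-L^*\le\|g-\eta\|_{L^2(\mu)}$ for every $g$.

The rates involve a function $\rho(m,\Lambda)$ of real numbers $m,\Lambda\ge1$, defined in table \ref{rates}. It should be read as the distance in $\X$ that can be resolved with about $e^\Lambda$ curves of $m$ points each.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}\hline
Smoothness & Number of points & $\rho(m,\Lambda)$\\\hline
$s\ne1$ & $m\ge\Lambda^{2s+1}$ & $\Lambda^{-s}$\\\hline
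$s<1$ & $m\le\Lambda^{2s+1}$ & $\max\big\{1/m,\ \log(e\Lambda^{2s+1}/m)/\Lambda\big\}^{s}$\\\hline
$s>1$ & $\Lambda\le m\le\Lambda^{2s+1}$ & $m^{-(s-1)/(2s)}\Lambda^{-(s+1)/(2s)}$\\\hline
$s>1$ & $m\le\Lambda$, unknown noise & $1/m$\\\hline
$s>1$ & $m\le\Lambda$, Gaussian noise & $\max\big\{m^{-s},\ \log(e\Lambda/m)/\Lambda\big\}$\\\hline
\end{tabular}
\caption{The resolution $\rho$. The first three rows hold for both noise models.}\label{rates}
\end{table}

For a list $(m_1,\ldots,m_N)$ and an integer $m\ge1$, define
\[
N_m=\#\{i\le N:\ m_i\ge m\},\qquad\Lambda_m=1+\log(1+N_m),\qquad\rho_*=\min_{m\ge1}\rho(m,\Lambda_m).
\]
Taking $m>\max_im_i$ shows that $\rho_*\le1$.

\subsection{A learning algorithm for sampled functions}\label{algorithm}

The algorithm uses a large constant $A$, which depends only on $s$ and $\beta$.
\begin{enumerate}
\item Choose $m$ that attains $\rho_*$. Keep the $n=N_m$ curves with at least $m$ measurements, and $m$ measurements of each. If $\min(m,\Lambda_m)<A$, return $\eta_N=0$.
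\item Use version B if the noise is known to be Gaussian, $s>1$ and $m<\Lambda_m$. Otherwise use version A.
\item Take the list $a$ given explicitly by Lemma \ref{parameters} for the pair $(m/A,\Lambda_m/A)$, and solve $(P)$.
\end{enumerate}

\subsection{Consistency}

The first result needs no smoothness, boundedness or moment assumption on the curves.

\begin{theorem}\label{consistency}
Let $(m_i)_{i\ge1}$ be a sequence of nonnegative integers.
\begin{enumerate}
\item If $\sup_im_i=\infty$, there is a learning procedure $f_N$ such that $Lf_N\to L^*$ almost surely, for every law of $(X,Y)$ on $\X\times\{-1,1\}$ and every noise satisfying \eqref{noise}.
\item If $\sup_im_i<\infty$, there are two laws of $(X,Y)$, with infinitely differentiable curves and $L^*=0$, such that for every $N$ and every procedure, $\E Lf_N\ge1/2$ under one of them. This holds even when $Z=X(T)$.
\end{enumerate}
\end{theorem}

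The proof is in Appendix \ref{proofconsistency}. The procedure in the first part is a variant of the one above. It minimizes the hinge loss over Lipschitz functions, as in \cite{LB}, and estimates that loss by polar forms of truncated measurements.

\subsection{Optimal rates}

\begin{theorem}\label{minimax}
Let $s>0$, $s\ne1$, and $\beta>0$. There are constants $c,C>0$, depending only on $s$ and $\beta$, such that for every $N$ and every list $(m_1,\ldots,m_N)$,
\[
c\,\rho_*^{\beta}\ \le\ \inf_{f_N}\sup\big(\E Lf_N-L^*\big)\ \le\ \inf_{\eta_N}\sup\Big(\E\|\eta_N-\eta\|^2_{L^2(\mu)}\Big)^{1/2}\ \le\ C\rho_*^{\beta}.
\]
The infima are over all procedures. The suprema are over $\mathcal P(s,\beta)$, and either over all noises satisfying \eqref{noise} or with Gaussian noise, with the corresponding $\rho$ from table \ref{rates}. The upper bound is attained by the SVM of section \ref{algorithm}.
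\end{theorem}

The middle inequality follows from \eqref{excess}. The other two are proved in Appendices \ref{proofupper} and \ref{prooflower}. For $\beta\le1$, the first row of the table gives the rate found in \cite{Meister} for complete curves. Letting $s\to\infty$ formally in the third and fourth rows gives the two rates of \cite{TKV,VKVK} for coins.

The upper bound rests on an oracle inequality, in which the variance of $\widehat p$ is controlled by the growth of $p$ at complex arguments. The lower bound superposes one moment matching construction per scale. The resulting family is hard for all numbers of points at once, which is what allows arbitrary lists $(m_i)$.

\begin{remark}
Since $\rho_*$ is attained at a single $m$, combining groups of curves with different numbers of points improves the minimax error by at most a constant factor.
\end{remark}

\begin{remark}
At $s=1$ the geometric series in Lemma \ref{parameters} become sums of comparable terms, and logarithmic factors appear in the upper bound. We do not determine the exact rate in that case.
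\end{remark}

\section{Applications}\label{applications}

We work out Theorem \ref{minimax} for two sampling schemes. No numerical experiment is reported.

\subsection{A common number of points}

Let $m_i=m$ for all $i$. The function $\rho$ is nonincreasing in its first argument, so $\rho_*\asymp\rho(m,\Lambda)$ with $\Lambda=1+\log(1+N)$. The rate $(\log N)^{-s\beta}$ of densely sampled curves is reached if and only if $m\gtrsim(\log N)^{2s+1}$.

For unknown noise there is a second transition. It occurs at $m\asymp\log N$ when $s>1$, and at $m\asymp\log N/\log\log N$ when $s<1$. Below it, the minimax error is of order
\[
m^{-\beta\min(s,1)},
\]
and adding curves does not improve this order. In comparison, a single curve can only be reconstructed with worst case accuracy $m^{-s/(2s+1)}$ \cite{Stone}. For $s=1/2$ and $\beta=1$, the excess error is $m^{-1/2}$, although each training curve is known only to within $m^{-1/4}$.

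Smoothness beyond $s=1$ is useless in this regime when the noise is unknown. With Gaussian noise and enough curves, the error falls to $m^{-s\beta}$. Knowing that the noise is Gaussian therefore improves the rate only for smooth curves with fewer than about $\log N$ points.

\subsection{A Poisson number of points}

Let the $m_i$ be i.i.d.\ Poisson variables with any fixed positive mean, independent of the data, and let the noise be unknown. Put $\ell_N=\log N/\log\log N$. For fixed $t>0$ we have $\PP(m_1\ge t\ell_N)=N^{-t+o(1)}$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely for large $N$, all $m_i$ with $i\le N$ are below $3\ell_N$, and $N_m\ge N^{1/3}$ for $m=\lfloor\ell_N/2\rfloor$. Since $\rho(m,\Lambda)\ge m^{-\min(s,1)}$, the table gives $\rho_*\asymp\ell_N^{-\min(s,1)}$. Given the $m_i$, the minimax error is thus of exact order
\[
\Big(\frac{\log\log N}{\log N}\Big)^{\beta\min(s,1)}.
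\]
For $s<1$, one noisy point per curve on average is as informative as dense sampling, up to a power of $\log\log N$.

\section{Conclusion}

We have characterized the numbers of measurements from which the Bayes rule of a functional classification problem can be learned, and we have found the minimax rate for every such list of numbers. Accurate reconstruction of the curves is not needed: a kernel with one polynomial degree per scale, whose features are estimated without bias, is optimal. Besides the case $s=1$, we leave open the adaptation to an unknown $s$ and the case of measurement times that depend on the curve. The error caused by sampling the test curve is a separate question, which is not treated here.

\appendix
\section{Proofs}\label{proofs}

We write $\|\tau\|_1$ for the total mass of $|\tau|$ when $\tau$ is a signed measure. Both negative results use the following counting argument.

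\begin{lemma}\label{packing}
Let $d,k\ge1$ be integers.
\begin{enumerate}
\item[(a)] There is a set $S\subset\{0,1\}^d$ of at least $2^{d/2}$ points, at mutual Hamming distances greater than $d/10$. It carries a signed measure $\tau$ with $\|\tau\|_1=1$ that annihilates every function of at most $d/10$ coordinates.
\item[(b)] There is a finite subset of $[0,1]^d$ with mutual Euclidean distances at least $\sqrt d/(24k)$. It carries a signed measure $\tau$ with $\|\tau\|_1=1$ that annihilates every polynomial of degree at most $kd$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case take a maximal set with the stated separation. It suffices to show that its cardinality exceeds the dimension of the space to be annihilated.

In (a), this dimension is $\sum_{r\le d/10}\binom dr$, which is at most $2^{0.47d}$ by the binary entropy bound. The same sum counts the points of a Hamming ball of radius $d/10$. By maximality these balls cover $\{0,1\}^d$, so $|S|\ge2^{0.53d}$.

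In (b), the dimension is $\binom{kd+d}d\le(2ek)^d$. A ball of radius $\sqrt d/(24k)$ has volume at most $(\sqrt{2\pi e}/(24k))^d$. By maximality the set has at least $(5.7k)^d>(2ek)^d$ points.
\end{proof}

\subsection{Proof of Theorem \ref{consistency}}\label{proofconsistency}

\paragraph{Unbounded numbers of points.}
Let $(\Psi_i)$ be the cosine basis of $\X$, so that $|\Psi_i|\le\sqrt2$, and let $\pi_k(x)=(\langle x,\Psi_i\rangle)_{i\le k}$. We construct one classifier for each $k\ge1$.

Let $Z^{(k)}$ be $Z$ clipped to $[-k^3,k^3]$, and let $\xi=Z^{(k)}(\Psi_i(T))_{i\le k}$. Both $\xi$ and $u_k(x)=\E(\xi\mid X=x)$ lie in the cube $[-2k^3,2k^3]^k$. Since $|Z-Z^{(k)}|\le Z^2/k^3$, condition \eqref{noise} gives
\[
|u_k(x)-\pi_k(x)|\le\sqrt{2k}\,(1+\|x\|^2)/k^3.
\]
Let $\mathcal G_k$ be the set of $k$-Lipschitz functions from $\R^k$ to $[-1,1]$. For all $g\in\mathcal G_k$,
\[
\big|\E Yg(u_k(X))-\E Yg(\pi_k(X))\big|\le\epsilon_k:=\E\min\{2,\ 2(1+\|X\|^2)/k\},
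\]
and $\epsilon_k\to0$ by dominated convergence.

Choose a finite subset of $\mathcal G_k$ that is $1/k$-dense for the uniform norm on the cube. For each $g$ in this subset, choose a polynomial $p_g$ within $1/k$ of $g$ on the cube. Let $m(k)$ bound the degrees of these polynomials. An example with at least $m(k)$ measurements gives the statistic $Yp_g^{[m(k)]}(\xi_1,\ldots,\xi_{m(k)})$. It has mean $\E Yp_g(u_k(X))$ and is bounded by a number that depends only on $k$. By Hoeffding's inequality there is $n(k)$, depending only on $k$, such that the averages over $n(k)$ examples are all within $1/k$ of their means with probability at least $1-k^{-2}$.

Infinitely many examples have $m_i\ge m(k)$. Use the first $n(k)$ of them, and let $g_k$ be the function with the largest average. By the Borel--Cantelli lemma, almost surely for all large $k$,
\[
\int\eta\,(g_k\circ\pi_k)\dd\mu\ \ge\ \sup_{g\in\mathcal G_k}\int\eta\,(g\circ\pi_k)\dd\mu-2\epsilon_k-5/k.
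\]
The supremum increases to $\int|\eta|\dd\mu$. Indeed, $\E(\eta(X)\mid\pi_j(X))\to\eta(X)$ in $L^1$ by martingale convergence, and bounded Lipschitz functions are dense in $L^1$ of any law on $\R^j$. As $|g_k|\le1$, formula \eqref{excess} gives
\[
L\big(\sign(g_k\circ\pi_k)\big)-L^*\le\int\big(|\eta|-\eta\,(g_k\circ\pi_k)\big)\dd\mu\longrightarrow0.
\]
Finally let $f_N=\sign(g_k\circ\pi_k)$ for the largest $k\le N$ such that $g_k$ uses only the first $N$ examples, and $f_N=1$ if there is none. This $k$ tends to infinity with $N$.

\paragraph{Bounded numbers of points.}
Take $d>10\sup_im_i$ and $\tau$ from Lemma \ref{packing}(a). Let $\theta$ have law $|\tau|$, and let $X=\sum_l\theta_l\psi_l$ for nonzero $C^\infty$ functions $\psi_1,\ldots,\psi_d$ with disjoint supports. The two laws are given by $Y=\sign\tau(\{\theta\})$ and by $Y=-\sign\tau(\{\theta\})$. Both have $L^*=0$. Under them, $\PP(Y=y,\theta\in\cdot)=(|\tau|\pm y\tau)/2$. Given the times, the measurements of a curve depend on at most $d/10$ coordinates of $\theta$. Hence the learning set has the same distribution under both laws. The two errors of any fixed classifier add up to $1$, which proves the claim. \qed

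\subsection{The upper bound in Theorem \ref{minimax}}\label{proofupper}

For a list $a$, define its accuracy and its cost by
\[
\delta_a=2^{-Js}+\Big(\sum_{j=0}^J\frac{4^{j(1-s)}}{k_j^2}\Big)^{1/2},\qquad
\Gamma_a(m)=\sum_{j=0}^J\Big[2^j\log\Big(2+\frac{k_j}{2^j}\Big)+k_j\log\Big(1+\frac{k_j4^{js}}m\Big)\Big].
\]
We prove the following oracle inequality.

\begin{proposition}\label{oracle}
In version A, assume $4(b+\sum_jk_j)\le m$ and put $\Gamma=\Gamma_a(m)$. In version B, assume $q2^J+2b\le m$ and put $\Gamma=\Gamma_a(2^J)$. There is a constant $C_1$ such that, if $C_1\Gamma\le\log n$, then for every law in $\mathcal P(s,\beta)$,
\[
\E\|\eta_N-\eta\|^2_{L^2(\mu)}\le C\big(\delta_a^{2\beta}+n^{-1/8}\big).
\]
\end{proposition}

Note that $\Gamma\ge2^J\log2$. The number of monomials $h$ is at most $(1+q2^{J'})^b\le e^{C\Gamma}$, and $\log\binom{k_j+D_j}{D_j}\le C2^j\log(2+k_j2^{-j})$. On a sphere in dimension $D_j+1$, the polynomials of degree at most $k_j$ form a rotation invariant space of dimension at most $2\binom{k_j+D_j}{D_j}$. Its reproducing kernel is constant on the diagonal and equal to that dimension, which therefore bounds $e_j^2$ on the ball. Consequently
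\begin{equation}\label{size}
M\le e^{C\Gamma},\qquad\sup_{u\in B}|e_0(u_0)\cdots e_J(u_J)|\le e^{C\Gamma}.
\end{equation}

\subsubsection*{Approximation}

The next lemma adapts the positive kernel of Newman and Shapiro \cite{NS} to moments of higher order. Let $\nu=\lceil\beta/2\rceil$.

\begin{lemma}\label{sphere}
Let $D,k\ge1$, and let $t$ be a coordinate of a uniform point on the unit sphere of $\R^{D+1}$. There is a polynomial $\kappa\ge0$ of degree at most $k$ such that $\E\kappa(t)=1$ and $\E(1-t)^\nu\kappa(t)\le(CD^2/k^2)^\nu$.
\end{lemma}

\begin{proof}
Put $h=\lfloor k/4\rfloor$. If $h<\nu$, take $\kappa=1$. Otherwise, we use the following facts on the orthonormal (Gegenbauer) polynomials $p_i$ of the law of $t$ \cite{Szego}. They satisfy $tp_i=\alpha_{i+1}p_{i+1}+\alpha_ip_{i-1}$, where $\alpha_i>0$ and, with $\lambda=(D-1)/2$,
\[
4\alpha_i^2=1-\frac{\lambda(\lambda-1)}{(i+\lambda)(i+\lambda-1)}\qquad(i\ge2).
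\]
The zeros $t_1>\cdots>t_{2h+1}$ of $p_{2h+1}$ are the eigenvalues of the tridiagonal matrix of this recurrence on the indices $0,\ldots,2h$. They are also the nodes of a quadrature rule with positive weights that is exact up to degree $4h+1$.

The submatrix on the indices $h+1,\ldots,2h$ is within $D^2/h^2$, in operator norm, of the tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. The latter has eigenvalues $\cos(i\pi/(h+1))$, $1\le i\le h$. By interlacing and Weyl's inequality,
\[
t_\nu\ge\cos\frac{\nu\pi}{h+1}-\frac{D^2}{h^2}\ge1-\frac{CD^2}{k^2}.
\]
Let $\kappa$ be the normalized square of $p_{2h+1}(t)/\prod_{i\le\nu}(t-t_i)$. Its degree is at most $4h$, and $(1-t)^\nu\kappa$ has degree at most $4h+1$. Since $\kappa$ vanishes at all nodes other than $t_1,\ldots,t_\nu$, the quadrature rule gives $\E(1-t)^\nu\kappa\le(1-t_\nu)^\nu$.
\end{proof}

\begin{lemma}\label{approx}
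If $g$ is $\beta$-smooth, there is $w_g$ with $|w_g|\le e^{C\Gamma}$ such that, for $u\in B$ and $x\in\Sigma_s$,
\[
|w_g^\top\phi(u,x)-g(x)|\le C(\delta_a+\|u-x\|)^\beta.
\]
\end{lemma}

\begin{proof}
Let $\bar U_j$ be independent and uniform on the spheres of radius $r_j$ in $W_j\oplus\R$. Let $U_j$ be their projections on $W_j$, and $U=\sum_jU_j$. Lift $u_j$ to $\bar u_j=(u_j,(r_j^2-\|u_j\|^2)^{1/2})$. Let $g_y$ be the Taylor polynomial of $g$ of order $b$ at $y$, so that $|g_y(z)-g(z)|\le\|z-y\|^\beta$. With $\kappa_j$ given by Lemma \ref{sphere} for $(D_j,k_j)$, set
\[
f(u,x)=\E\Big[g_U(P_{J'}x)\prod_{j=0}^J\kappa_j\big(\langle\bar u_j,\bar U_j\rangle/r_j^2\big)\Big].
\]
By symmetry, $f$ is even in the last coordinate of $\bar u_j$. It is therefore a polynomial of degree at most $k_j$ in $u_j$, and $f=w_g^\top\phi$ for some $w_g$.

The product of the $\kappa_j$ is a probability density. Let $\E_u$ denote the corresponding expectation. Since $\|U\|\le C$ and the derivatives of $g$ are bounded, the coefficient of each monomial $h$ in $g_U(P_{J'}x)$ is bounded by $C$. The coefficient of $h$ in $f(u,\cdot)$ is thus bounded by $C$ on $B$, and so is its norm in $L^2(\bigotimes_j\omega_j)$. Summing over $h$ gives $|w_g|\le e^{C\Gamma}$.

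We have $\|U_j-u_j\|^2\le2r_j^2-2\langle\bar u_j,\bar U_j\rangle$. Minkowski's inequality and Lemma \ref{sphere} give
\[
\big(\E_u\|U-u\|^{2\nu}\big)^{1/\nu}\le C\sum_jr_j^2D_j^2/k_j^2\le C\delta_a^2.
\]
As $\beta\le2\nu$, it follows that
\[
|f(u,x)-g(P_{J'}x)|\le\E_u\|U-P_{J'}x\|^\beta\le C(\delta_a+\|u-x\|)^\beta.
\]
Finally, $|g(P_{J'}x)-g(x)|\le2^{-J's\min(\beta,1)}\le2^{-Js\beta}$.
\end{proof}

\subsubsection*{Variance}

\begin{lemma}\label{variance}
Make the assumptions of Proposition \ref{oracle} on $m$. If $p$ has degree at most $2k_j$ in $u_j$ and $|p|\le1$ on $B$, then $\E(\widehat p^{\,2}\mid X=x)\le e^{C\Gamma}$ for $x\in\Sigma_s$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a vector in the complexification of $V_J$ whose coordinates are independent circular Gaussian variables with $\E|\cdot|^2=\sigma^2$. We first bound $\E|p(u+\zeta)|^2$ for $u\in\frac12B$, and then compare $\widehat p$ with $p(u+\zeta)$.

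Bernstein's inequality \cite[chapter 4]{DL} implies that a polynomial of degree $k$, bounded by $1$ on $[-1,1]$, is bounded by $(1+2|z|)^k$ at $z\in\mathbb C$. For a complex vector $z$, consider
\[
(\alpha_j,\alpha'_j)_j\longmapsto p\Big(u+\sum_jr_j\,\frac{\alpha_j\operatorname{Re}z_j+\alpha'_j\operatorname{Im}z_j}{4\|z_j\|}\Big),
\]
where the terms with $z_j=0$ are omitted. This polynomial is bounded by $1$ when all variables lie in $[-1,1]$. Apply Bernstein's inequality to each variable in turn, at $\alpha_j=4\|z_j\|/r_j$ and $\alpha'_j=\mathrm i\alpha_j$. Since $R\ge8$,
\[
|p(u+z)|\le\prod_j(1+2^{js}\|z_j\|)^{4k_j}.
\]
The Cauchy--Schwarz inequality gives $(1+hy)^2\le(1+\sigma^2kh^2)(1+y^2/(\sigma^2k))$. Hence $(1+hy)^k\le(1+\sigma^2kh^2)^{k/2}e^{y^2/(2\sigma^2)}$ for $h,y\ge0$. Also $\E\exp(\|\zeta_j\|^2/(2\sigma^2))=2^{D_j}$. Taking $k=8k_j$ and $h=2^{js}$, we obtain
\begin{equation}\label{fock}
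\E|p(u+\zeta)|^2\le\prod_j2^{D_j}\big(1+8\sigma^2k_j4^{js}\big)^{4k_j}.
\end{equation}

\emph{Version A.} Let $m'=m-2b\ge m/2$ and $u=P_Jx$. The degree of $p$ is at most $m'$. The covariance of $\xi$ is at most twice the identity, because $\E\langle\xi,y\rangle^2=\E Z^2y(T)^2\le2\|y\|^2$ for $y\in V_J$. Expand $p(u+z)=\sum_rF_r(z,\ldots,z)$. By uniqueness of the polar form, $\widehat p$ is given by \eqref{polar} with these $F_r$ and with arguments $\xi_l-u$. The terms of that sum are orthogonal. Writing $\|F_r\|_2$ for the Hilbert--Schmidt norm, and using $r!\binom{m'}r\ge(m'/e)^r$ for $r\le m'$, we get
\[
\E\widehat p^{\,2}\le\sum_r\binom{m'}r^{-1}2^r\|F_r\|_2^2\le\sum_rr!\Big(\frac{2e}{m'}\Big)^r\|F_r\|_2^2=\E|p(u+\zeta)|^2,
\]
with $\sigma^2=2e/m'$. The last equality holds because distinct monomials in $\zeta$ are orthogonal and $\E|\zeta^\alpha|^2=\alpha!\,\sigma^{2|\alpha|}$. Now apply \eqref{fock}.

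\emph{Version B.} Fix the times in $\Omega$. Then $I_T(Z+\mathrm iZ')=\tilde x+\zeta'$, where $\zeta'$ is circular Gaussian. By \eqref{interp}, its covariance is at most $\sigma^2$ times the identity, with $\sigma^2=C2^{-J}$. We can write $\zeta=\zeta'+\zeta''$ with $\zeta''$ circular Gaussian and independent of $\zeta'$. Then $p(\tilde x+\zeta')=\E(p(\tilde x+\zeta)\mid\zeta')$. By Jensen's inequality and \eqref{inside},
\[
\E\widehat p^{\,2}\le\PP(\Omega)^{-1}\sup_{u\in B/2}\E|p(u+\zeta)|^2.
\]
We conclude by \eqref{fock} and $\PP(\Omega)^{-1}\le(2e)^{q2^J}\le e^{C\Gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oracle}]
Given $X$, the estimate of a monomial $h$ is independent of $\widehat p$ and has second moment at most $C$. By \eqref{size} and Lemma \ref{variance}, every entry of $\widehat G$ and $\widehat v$ is unbiased and has variance at most $e^{C\Gamma}/n$. Let $\widehat{\mathcal R}$ be the objective of $(P)$. Since $M\le e^{C\Gamma}$,
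\[
\E\sup_{|w|\le n^{1/8}}|\widehat{\mathcal R}(w)-\mathcal R(w)|\le n^{1/4}\,\E\|\widehat G-G\|_2+2n^{1/8}\,\E|\widehat v-v|\le e^{C\Gamma}n^{-1/4}.
\]
If $C_1$ is large, this is at most $n^{-1/8}$, and the vector $w_\eta$ of Lemma \ref{approx} is feasible in $(P)$. Thus $\E\mathcal R(\widehat w)\le\mathcal R(w_\eta)+2n^{-1/8}$. Moreover $\E(Y\mid\widetilde X,X)=\eta(X)$, so
\[
\mathcal R(w)=\E\big(w^\top\phi(\widetilde X,X)-\eta(X)\big)^2-\E\eta(X)^2.
\]
The result follows from Lemma \ref{approx} and \eqref{inside}, and in version B from Jensen's inequality for the final average.
\end{proof}

\subsubsection*{Choice of the degrees}

\begin{lemma}\label{parameters}
Let $s\ne1$ and let $m,\Lambda\ge1$ be real numbers.
\begin{enumerate}
\item[(A)] There is a list $a$ with $\delta_a\le C\rho(m,\Lambda)$, $\Gamma_a(m)\le C\Lambda$ and $\sum_jk_j\le Cm$, where $\rho$ is taken for unknown noise.
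\item[(B)] If $s>1$ and $m\le\Lambda$, there is a list $a$ with $\delta_a\le C\rho(m,\Lambda)$, $\Gamma_a(2^J)\le C\Lambda$ and $2^J\le m$, where $\rho$ is taken for Gaussian noise.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Gamma_a$ is decreasing, we may assume $m\le\Lambda^{2s+1}$. We write $\Gamma_a=\Gamma'+\Gamma''$ for the sums of the first and of the second terms in its definition.

\emph{(A), $s<1$.} Let $d=\rho^{-1/s}=\min\{m,\Lambda/\log(e\Lambda^{2s+1}/m)\}$, which lies in $[1/3,\Lambda]$. Choose $2^J\le3d<2^{J+1}$ and
\[
k_j=\lceil2^{J-\gamma(J-j)}\rceil,\qquad\gamma=(1-s)/2.
\]
Then $2^{j(1-s)}/k_j\le2^{-Js-\gamma(J-j)}$, so $\delta_a\le C\rho$. Also $\sum_jk_j\le Cd\le Cm$. As $k_j\le2^J\le3\Lambda$,
\[
\Gamma'\le C\sum_j2^j(1+J-j)\le Cd\le C\Lambda,\qquad\Gamma''\le Cd\log(1+27\Lambda^{2s+1}/m)\le C\Lambda.
\]

\emph{(A), $s>1$ and $m\ge\Lambda$.} Let $d=(m/\Lambda)^{1/(2s)}\in[1,\Lambda]$ and $S=\Lambda/d$, so that $\rho=d^{1-s}/\Lambda$ and $\rho^{-1/s}=dS^{1/s}$. Choose $2^J\le dS^{1/s}<2^{J+1}$. With $y_j=2^j/d\in[1/d,S^{1/s}]$, take
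\[
k_j=\big\lceil\Lambda y_j^{1-s}\max(y_j,1/y_j)^\gamma\big\rceil,\qquad\gamma=\tfrac12\min(s-1,1).
\]
Since $\Lambda y_j^{1-s}\ge dS^{1/s}\ge1$, rounding at most doubles these numbers. We have $2^{j(1-s)}/k_j\le\rho\min(y_j,1/y_j)^\gamma$, so $\delta_a\le C\rho$. Next, $\sum_jk_j\le C\Lambda d^{s-1+\gamma}\le C\Lambda d^{2s}=Cm$. From $k_j2^{-j}\le2S\max(1,1/y_j)^{s+1}$ we get
\[
\Gamma'\le CdS^{1/s}(1+\log S)+Cd\sum_{y_j\le1}y_j\log(1/y_j)\le CdS=C\Lambda.
\]
Finally, $k_j4^{js}/m=k_jy_j^{2s}/\Lambda$. Using $\log(1+z)\le z$ when $y_j\le1$,
\[
\Gamma''\le4\Lambda\sum_{y_j\le1}y_j^{2-2\gamma}+2\Lambda\sum_{y_j>1}y_j^{1-s+\gamma}\log\big(1+2y_j^{1+s+\gamma}\big)\le C\Lambda.
\]

\emph{(A), $s>1$ and $m<\Lambda$.} Apply the previous case to the pair $(m,m)$, for which $\rho=1/m$.

\emph{(B).} Let $\lambda=\log(e\Lambda/m)$, so that $m\lambda\le\Lambda$. Let $k=1/\rho=\min(m^s,\Lambda/\lambda)\ge1$. Choose $2^J\le m<2^{J+1}$ and $k_j=\lceil k2^{-j(s-1)/2}\rceil$. Then $\delta_a\le C\rho$. Since $k_j\le2\Lambda$ and $2^J>m/2$,
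\[
\Gamma'\le C\sum_j2^j(\lambda+J-j)\le Cm\lambda,\qquad
\Gamma''\le C\sum_j\big(k2^{-j(s-1)/2}+1\big)(\lambda+j)\le C(k+m)\lambda.
\]
Both are at most $C\Lambda$.
\end{proof}

We can now conclude. By inspection of table \ref{rates}, $\rho(m,\Lambda)\ge\min(m,\Lambda)^{-s}$, and $\log\rho$ is a Lipschitz function of $(\log m,\log\Lambda)$. Let $m$ attain $\rho_*$, and put $\Lambda=\Lambda_m$ and $n=N_m$.

If $\min(m,\Lambda)<A$, then $\rho_*\ge A^{-s}$ and the estimate $\eta_N=0$ satisfies the bound. Otherwise, Lemma \ref{parameters} for the pair $(m/A,\Lambda/A)$ gives $\Gamma\le C\Lambda/A$. It also gives $\sum_jk_j\le Cm/A$ in version A, and $2^J\le m/A$ in version B. Fix $A$ so large that all the assumptions of Proposition \ref{oracle} hold. Then $\delta_a\le C\rho(m/A,\Lambda/A)\le C\rho_*$ and $n^{-1/8}\le C\Lambda^{-2s\beta}\le C\rho_*^{2\beta}$. This proves the upper bound. \qed

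\subsection{The lower bound in Theorem \ref{minimax}}\label{prooflower}

We use Gaussian noise in the Gaussian model and binary noise in the model with unknown noise. Let $\delta=\rho_*/A$, where $A\ge1$ is a new large constant. Choose $J\ge0$ with $2^{-(J+1)s}<\delta\le2^{-Js}$, and put $d=2^J$. Thus $d>\delta^{-1/s}/2$. The proof has five steps.

\paragraph{1. The curves.}
There is a compactly supported $C^q$ function whose dyadic dilates and integer translates are orthogonal \cite{Daubechies}. After a translation and a dyadic dilation, it gives a nonzero $\psi\in C^q(\R)$, supported in $[0,1]$, such that the functions $\psi(2^jt-l)$ with $j\ge0$ and $0\le l<2^j$ are orthogonal. For $\theta_j\in[0,1]^{2^j}$, set
\[
x_\theta(t)=c_0\sum_{j=0}^{J+2}2^{-js}\sum_{l=0}^{2^j-1}\theta_{j,l}\,\psi(2^jt-l).
\]
The term of level $j$ is bounded by $Cc_02^{-js}$, and its $q$-th derivative by $Cc_02^{j(q-s)}$. On an interval $I$, replace the levels with $2^{-j}\ge|I|$ by their Taylor polynomials of degree $q-1$, and drop the other levels. Since $q>s$, the error is at most $Cc_0|I|^s$. We fix $c_0$ so small that $x_\theta\in\Sigma_s$, $|x_\theta|\le1/2$, and the term of level $j$ is bounded by $2^{-js}/2$.

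\paragraph{2. The laws.}
For $j\le J$, let $\tau_j$ be given by Lemma \ref{packing}(b) in dimension $2^j$, with $k=\lceil2^{-js}/\delta\rceil\le2\cdot2^{-js}/\delta$. It annihilates the polynomials of degree at most
\[
H_j=2^{j(1-s)}/\delta.
\]
Let $\tau_{J+1}$ be given by Lemma \ref{packing}(a) in dimension $2d$. Let $S$ be the set given by Lemma \ref{packing}(a) in dimension $4d$, so that $|S|\ge e^d$.

Let $X=x_\theta$, where the $\theta_j$ are independent, $\theta_j$ has law $|\tau_j|$ for $j\le J+1$, and $\theta_{J+2}$ is uniform on $S$. By orthogonality and Lemma \ref{packing}, two values of $X$ that differ at any one level are at distance at least $r=c\delta$, with $c\le1$ independent of $A$. For $\varepsilon\in\{-1,1\}^S$, define
\[
\eta_\varepsilon(x_\theta)=\gamma\,\varepsilon(\theta_{J+2})\prod_{j=0}^{J+1}\sign\tau_j(\{\theta_j\}),\qquad\gamma=c_1r^\beta.
\]
Extend it to $\X$ by $\sum_z\eta_\varepsilon(z)\chi(\|x-z\|^2/r^2)$. Here $z$ runs through the finite support of $X$, and $\chi$ is a fixed smooth function, supported in $[-1/16,1/16]$, with $\chi(0)=1$. The terms have disjoint supports, so the derivative of order $i\le b+1$ has norm at most $C\gamma r^{-i}$. The increments of the derivative of order $b$ are therefore at most
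\[
C\gamma r^{-b}\min(1,\|x-y\|/r)\le Cc_1\|x-y\|^{\beta-b}.
\]
For small $c_1$, all these laws belong to $\mathcal P(s,\beta)$.

\paragraph{3. The information in one example.}
Let $\Pi_x^m$ be the law of $m$ measurements of $x$, and put
\[
\Delta_m=\max_{\theta_{J+2}\in S}\Big\|\int\Pi^m_{x_\theta}\dd(\tau_0\otimes\cdots\otimes\tau_{J+1})\Big\|_1\le1.
\]
On $\{Y=y\}$, the law of an example is $\frac12\int(1+y\eta_\varepsilon(x))\Pi^m_x\dd\mu(x)$. Changing one sign of $\varepsilon$ thus moves this law by at most $e^{-d}\Delta_m$ in total variation. To bound $\Delta_m$, we may fix all levels but one and integrate over that level first. We claim that
\begin{align}
\Delta_m&=0&&\text{if }m\le d/5,\label{z1}\\
\Delta_m&=0&&\text{if }m\le1/\delta\text{ and the noise is binary},\label{z2}\\
\Delta_m^2&\le\big(e\,m4^{-js}/H\big)^H&&\text{if }j\le J\text{ and }0<m4^{-js}\le H\le H_j.\label{z3}
\end{align}
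Given the times, the law of the measurements depends on at most $m$ coordinates of $\theta_{J+1}$, which gives \eqref{z1}. With binary noise, the likelihood is a polynomial of degree at most $m$ in $\theta_0$, which gives \eqref{z2}.

For \eqref{z3}, write $x_\theta=x^0+y$, where $y$ is the term of level $j$. Let $\ell_y$ be the density of $\Pi^m_{x^0+y}$ with respect to $\Pi^m_{x^0}$. For Gaussian and binary noise respectively, direct calculation gives
\[
\int\ell_y\ell_{y'}\dd\Pi^m_{x^0}=\E\exp\Big(\sum_{l=1}^my(T_l)y'(T_l)\Big)
\quad\text{and}\quad
\int\ell_y\ell_{y'}\dd\Pi^m_{x^0}=\E\prod_{l=1}^m\Big(1+\frac{y(T_l)y'(T_l)}{1-x^0(T_l)^2}\Big).
\]
Put $z=m4^{-js}$. In both cases, the part of degree $i$ in $\theta_j$ is bounded by $z^i/i!$, and $\tau_j$ annihilates it when $i\le H_j$. By the Cauchy--Schwarz inequality,
\[
\Big\|\int\Pi^m_{x^0+y}\dd\tau_j\Big\|_1^2\le\int\Big(\int\ell_y\dd\tau_j\Big)^2\dd\Pi^m_{x^0}\le\sum_{i>H}\frac{z^i}{i!}\le\Big(\frac zH\Big)^He^H,
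\]
which is \eqref{z3}.

\paragraph{4. All numbers of points at once.}
We show that, for large $A$ and all $m,\Lambda\ge1$,
\begin{equation}\label{uniform}
\rho(m,\Lambda)\ge A\delta\quad\Longrightarrow\quad e^{-d}\Delta_m\le e^{-2\Lambda}.
\end{equation}
According to table \ref{rates}, $\rho$ takes one of six forms.
\begin{enumerate}
\item[(a)] If $\rho=\Lambda^{-s}$, then $d\ge A^{1/s}\Lambda/2\ge2\Lambda$.
\item[(b)] If $\rho=m^{-s}$, then $d\ge A^{1/s}m/2\ge5m$, and \eqref{z1} applies.
\item[(c)] If $\rho=1/m$ with unknown noise, then \eqref{z2} applies.
\item[(d)] Suppose $s<1$ and $\rho=(\lambda/\Lambda)^s$, with $\lambda=\log(e\Lambda^{2s+1}/m)\ge1$. Then $d\ge A^{1/s}\Lambda/(2\lambda)$, and so
\[
d^{2s+1}/m\ge(A^{1/s}/2)^{2s+1}e^{\lambda-1}\lambda^{-2s-1}\ge e^{1+\lambda/2}.
\]
Use \eqref{z3} with $j=J$ and $H=d\le H_J$. It gives $\Delta_m^2\le e^{-d\lambda/2}\le e^{-4\Lambda}$.
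\item[(e)] Suppose $s>1$ and $\rho=h^{1-s}/\Lambda$, with $h=(m/\Lambda)^{1/(2s)}\in[1,\Lambda]$. Choose $h\le2^j<2h$. Then $2^{-js}\ge2^{-s}\rho\ge\delta$, so $j\le J$. Moreover $m4^{-js}\le\Lambda$ and $H_j\ge2^{1-s}A\Lambda\ge10\Lambda$. With $H=10\Lambda$, \eqref{z3} gives $\Delta_m^2\le(e/10)^{10\Lambda}\le e^{-4\Lambda}$.
\item[(f)] Suppose $\rho=\lambda/\Lambda$, with $\lambda=\log(e\Lambda/m)\ge1$. Take $j=0$ and $H=A\Lambda/\lambda\le H_0$. Then $H/m=Ae^{\lambda-1}/\lambda\ge e^{1+\lambda/2}$, and \eqref{z3} gives $\Delta_m^2\le e^{-A\Lambda/2}\le e^{-4\Lambda}$.
\end{enumerate}
This proves \eqref{uniform}, with $A$ depending only on $s$.

\paragraph{5. The whole learning set.}
By the definition of $\rho_*$, we have $\rho(m,\Lambda_m)\ge A\delta$ for every integer $m\ge1$. Examples with $m_i=0$ contribute nothing, by \eqref{z1}. Order the others by decreasing $m_i$, so that $N_{m_i}\ge i$. By \eqref{uniform}, changing one sign of $\varepsilon$ moves the law of the learning set by at most
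\[
\sum_ie^{-d}\Delta_{m_i}\le\sum_ie^{-2\Lambda_{m_i}}\le e^{-2}\sum_{i\ge1}(1+i)^{-2}\le\frac12
\]
in total variation. We finish with Assouad's argument \cite{Tsybakov}. By \eqref{excess},
\[
Lf-L^*=\frac\gamma{|S|}\sum_{z\in S}\PP\big(f(X)\ne\sign\eta_\varepsilon(X)\mid\theta_{J+2}=z\big).
\]
For a fixed $f$, changing $\varepsilon(z)$ replaces the probability of index $z$ by its complement. For any procedure $f_N$, the expectations of this probability under the two signs therefore add up to at least $1-1/2$. Averaging over $\varepsilon$ gives
\[
\max_\varepsilon\big(\E Lf_N-L^*\big)\ge\gamma/4\ge c\,\rho_*^\beta,
\]
which completes the proof of Theorem \ref{minimax}. \qed

\end{document}
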